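# Smoothed Online Classification is Harder than Batch Classification Even for Rounded Linear Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Raman, Subedi, and Tewari (2024) showed that a PAC learnable class with infinitely many labels can fail to be online learnable against a smoothed adversary. The labels in their example spell out the whole sequence of instances, which leaves open whether any familiar class is affected. We show that the separation already holds for the rounded linear functions $x\mapsto\lfloor wx\rfloor$ on $[0,1]$. In their model, this one-parameter class forces $T/2$ mistakes in $T$ rounds, with realizable labels and iid instances from any nonatomic distribution. For $K$ labels and the uniform base measure, we determine the minimax number of mistakes and the minimax regret up to absolute constants, for every horizon, every $K$, and every smoothness parameter. Finally, we show that a quantizer with nondecreasing cell widths gives a learnable class exactly when its relative precision is bounded, as in floating-point arithmetic.

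## 1 Introduction

Online classification is in general much harder than batch classification. Thresholds on $[0,1]$ are easy to learn from an iid sample, yet an adversary who selects instances by binary search makes every online learner err half of the time (Littlestone, 1988). The smoothed model is meant to exclude such adversaries (Rakhlin et al., 2011). It requires each instance to be drawn from a distribution with density at most $1/\sigma$ with respect to a known base measure $\mu$. Under this restriction, every binary class of finite VC dimension becomes online learnable (Haghtalab, 2018; Block et al., 2022).

Raman et al. (2024) studied this model with many labels. Following Wu et al. (2023), they let the adversary choose the labels after all instances have been drawn. For a class with $K$ labels and graph dimension $d$, they proved the regret bound $O(\sqrt{Td\log(KT/\sigma)})$. They also constructed a class with infinitely many labels that has a compression scheme of size $1$ but suffers linear regret.

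Their class is designed for the purpose. Each hypothesis is constant outside a finite set, and each of its labels lists that set. One could therefore hope that the positive theory extends to ordinary classes with infinitely many labels, such as monotone classes, classes with few parameters, or multiclass linear predictors. Our first result rules out all three extensions.

**Theorem (Informal).** *The class $\{x\mapsto\lfloor wx\rfloor:w\ge0\}$ on $[0,1]$ is PAC learnable. It is smoothed online learnable under $\mu$ if and only if $\mu$ is purely atomic.*

Under a purely atomic measure, even the class of all integer-valued functions is learnable. Rounded linear functions are thus unlearnable whenever any class with these labels is. They are also multiclass linear predictors in dimension two, in the sense of Daniely and Shalev-Shwartz (2014), because $\lfloor wx\rfloor$ is the largest integer $y\ge0$ maximizing $w\cdot xy-y(y+1)/2$.

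The proof uses equidistribution. The adversary cannot move the instances, but it can use the integer part of $w$ to control the fractional parts of $wx_1,\dots,wx_T$. This suffices to carry out a binary search on the fractional part of $w$. A related effect gives $x\mapsto\operatorname{sign}\sin(wx)$ infinite VC dimension (see Vapnik, 1995). For rounded linear functions the labels reveal the magnitude of $w$, so the batch problem stays easy.

We next determine how fast the difficulty grows with the number of labels.

**Theorem (Informal).** *Let $0\le w<K$ and let $\mu$ be uniform. Up to absolute constants and truncation at $T$, the minimax number of mistakes and the minimax regret are, respectively,*
$$\log\frac{2T}{\sigma}+\sqrt{\log K}\qquad\text{and}\qquad\sqrt{T\log\frac2\sigma}+\sqrt{\log K\cdot\log\Big(2+\frac{T^2}{\log K}\Big)}.$$

The cost of the labels is therefore additive for this class. At $\sigma=1$, the regret is $\Theta(\sqrt T)$ exactly when $\log K=O(T/\log T)$, and it is linear exactly when $\log K=\Omega(T^2)$. For comparison, the general upper bound of Raman et al. (2024) becomes trivial at $\log K\approx T$, and their specially designed class has linear regret at $\log K\approx T\log T$.

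Our last result identifies the property of rounding that causes the separation. Consider $x\mapsto Q(wx)$ for a quantizer $Q$ whose cells do not shrink away from the origin. Under the uniform measure, the regret is $O(\sqrt{T\log T})$ if $Q$ has bounded relative precision, and at least $T/2$ otherwise.

The closest positive result for a geometric class is due to Block and Simchowitz (2022). For each fixed $K$, they obtain a realizable mistake bound for $K$-class linear classification that is logarithmic in $T/\sigma$. For binary VC classes, later work handles unknown base measures (Blanchard, 2025) and weaker forms of smoothness (Blanchard et al., 2026). Wu and Szpankowski (2026) give optimal sequential covers for such classes with iid instances, in the label model used here. Livni and Singla (2026) obtain multiclass bounds independent of the number of labels, in a different model where the learner previews labeled examples. We are not aware of an earlier separation in the smoothed model for a standard parametric class.

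## 2 Preliminaries

Let $(\mathcal X,\Sigma)$ be a measurable space, $\mathcal Y$ a countable label space, and $\mathcal H$ a class of measurable maps from $\mathcal X$ to $\mathcal Y$. We write $\lambda$ for the uniform measure on $[0,1]$ and $\|z\|$ for the distance from $z\in\mathbb R$ to the nearest integer. The symbol $\log$ denotes the logarithm in base $2$, and $\lesssim,\gtrsim,\asymp$ hide absolute constants.

### 2.1 Smoothed Online Learning

In round $t$, a learner $\mathcal A$ draws its prediction from a distribution on $\mathcal Y$ that depends measurably on $(x_{1:t},y_{1:t-1})$. On a fixed stream, let $L_{\mathcal A}(x_{1:T},y_{1:T})$ be its expected number of mistakes, and let $L_h(x_{1:T},y_{1:T})$ be the number of mistakes of $h$.

For $\sigma\in(0,1]$, a distribution $\nu$ is *$\sigma$-smooth* if $\nu\le\mu/\sigma$. The minimax regret and the minimax number of mistakes are
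$$\mathrm R^{\mu,\sigma}(T,\mathcal H)=\inf_{\mathcal A}\sup_{\nu_{1:T}}\mathbb E\Big[\sup_{y_{1:T}}\Big(L_{\mathcal A}-\inf_{h\in\mathcal H}L_h\Big)\Big],$$
$$\mathrm M^{\mu,\sigma}(T,\mathcal H)=\inf_{\mathcal A}\sup_{\nu_{1:T}}\mathbb E\Big[\sup_{h\in\mathcal H}L_{\mathcal A}\big(x_{1:T},h(x_{1:T})\big)\Big].$$
Here each $\nu_t$ is $\sigma$-smooth, and the instances $x_t\sim\nu_t$ are independent. The first quantity is the one studied by Raman et al. (2024). We have $0\le\mathrm M\le\mathrm R\le T$, and neither quantity decreases when $\sigma$ decreases.

**Definition 1.** The class $\mathcal H$ is *smoothed online learnable under $\mu$* if $\mathrm R^{\mu,\sigma}(T,\mathcal H)=o(T)$ for every $\sigma\in(0,1]$.

### 2.2 PAC Learning and Sample Compression

A *compression scheme of size $1$* keeps one example from any realizable sample and reconstructs from it a predictor consistent with the entire sample. The *graph dimension* of $\mathcal H$ is the VC dimension of $\{(x,y)\mapsto\mathbb 1\{h(x)\ne y\}:h\in\mathcal H\}$. A compression scheme of bounded size implies agnostic PAC learnability (David et al., 2016). Finite graph dimension implies moreover that every empirical risk minimizer is an agnostic PAC learner (Daniely et al., 2015).

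## 3 Rounded Linear Functions are Not Smoothed Online Learnable

Let $h_w(x)=\lfloor wx\rfloor$ for $x\in[0,1]$, and let $\mathcal H_\infty=\{h_w:w\ge0\}$.

**Theorem 3.1.** *The following hold.*

1. *$\mathcal H_\infty$ has a compression scheme of size $1$ and graph dimension at most $2$.*
2. *For every nonatomic $\mu$ and every $T$, we have $\mathrm M^{\mu,1}(T,\mathcal H_\infty)\ge T/2$.*
3. *$\mathcal H_\infty$ is smoothed online learnable under $\mu$ if and only if $\mu$ is purely atomic.*

The same argument applies to rounded linear functions of any features, such as rounded polynomials.

**Corollary 3.2.** *For measurable $\phi:\mathcal X\to\mathbb R^d$, the class $\{x\mapsto\lfloor\langle w,\phi(x)\rangle\rfloor:w\in\mathbb R^d\}$ has finite graph dimension. It is smoothed online learnable under $\mu$ if and only if the law of $\phi$ under $\mu$ is purely atomic.*

We use two lemmas. Fix $T$ and put $n=2^T$. For a tuple of hypotheses $f=(f_1,\dots,f_n)$ and $1\le i<n$, define
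$$G_i(f)=\{x:f_1(x)=\dots=f_i(x)\ne f_{i+1}(x)=\dots=f_n(x)\}.$$
An instance in $G_i(f)$ tests whether the index of the hypothesis exceeds $i$. The first lemma says that if these sets can be spread evenly, then almost every iid sequence performs a binary search on some tuple.

**Lemma 3.3.** *Let $\nu$ be a distribution, $\mathcal F$ a countable class, and $\mathcal B$ a semi-algebra generating $\Sigma$. Suppose there is $p\in(0,1]$ such that, for every finite collection $B_1,\dots,B_r\in\mathcal B$, some $f\in\mathcal F^n$ satisfies*
$$\nu(G_i(f)\cap B_l)\ge p\,\nu(B_l)\qquad\text{for all }i<n,\ l\le r.\tag{1}$$
*Then for every learner $\mathcal A$ and $\nu^T$-almost every $x_{1:T}$, some $h\in\mathcal F$ has $L_{\mathcal A}(x_{1:T},h(x_{1:T}))\ge T/2$.*

*Proof.* Let $S$ be the measurable set of sequences with no such $h$, and suppose that $s=\nu^T(S)>0$. Finite disjoint unions of rectangles with sides in $\mathcal B$ form an algebra generating the product $\sigma$-field. Hence there is such a union $U$ with $\nu^T(S\triangle U)<p^Ts/2$. In particular, $\nu^T(U)>s/2$. Choose $f$ satisfying (1) for all sides of these rectangles.

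We run a binary search against $\mathcal A$, maintaining a set of consecutive indices that starts as $\{1,\dots,n\}$. In round $t$, let $i_t$ be the last index in the lower half of this set. If $x_t\notin G_{i_t}(f)$, the search fails. Otherwise, the two halves assign two different labels to $x_t$. Let $y_t$ be the one that $\mathcal A$ is less likely to predict, breaking ties toward the lower half, and keep the corresponding half.

Let $E$ be the event that the search survives all $T$ rounds. On $E$, the remaining hypothesis realizes $y_{1:T}$ and forces at least $T/2$ expected mistakes. Thus $E\cap S=\emptyset$.

The index $i_t$ depends only on $x_{1:t-1}$. Integrating out $x_T,x_{T-1},\dots,x_1$ in this order and applying (1) gives $\nu^T(E\cap C)\ge p^T\nu^T(C)$ for each rectangle $C$ of $U$. Therefore
$$\nu^T(U\setminus S)\ge\nu^T(U\cap E)\ge p^T\nu^T(U)>p^Ts/2,$$
which contradicts the choice of $U$. ∎

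**Lemma 3.4.** *Let $\xi>0$. Suppose that a measurable $u:\mathcal X\to\mathbb R$ has a nonatomic law under $\nu$ and lies in $[\xi,1]$ almost surely. Then $\mathcal F=\{\lfloor wu\rfloor:w\in\mathbb Q_{\ge0}\}$ satisfies the hypothesis of Lemma 3.3 with $\mathcal B=\Sigma$ and $p=\xi/(2n)$.*

*Proof.* For a positive integer $k$, let $w_i=k+i/n$ and $f_i=\lfloor w_iu\rfloor$. Suppose that $u=u(x)\in[\xi,1]$ and that $w_{i+1}u\in[m,m+\xi/n)$ for an integer $m$. Then
$$m-1<w_1u\le w_iu<m\le w_{i+1}u\le w_nu<m+1,$$
so $x\in G_i(f)$. It remains to choose $k$ so that this happens often enough in each $B_l$.

We use the averaging argument behind Wiener's lemma (see Katznelson, 2004). Write $e(z)=\exp(2\pi\sqrt{-1}\,z)$. For an integer $q\ne0$, put
$$c_k(l,i,q)=\int_{B_l}e\Big(q\big(k+\tfrac{i+1}n\big)u(x)\Big)\,d\nu(x).$$
Expanding the square gives
$$\frac1W\sum_{k=1}^W|c_k(l,i,q)|^2\le\iint\Big|\frac1W\sum_{k=1}^We\big(qk(u(x)-u(x'))\big)\Big|\,d\nu(x)\,d\nu(x').$$
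As $W\to\infty$, the integrand tends to $0$ unless $q(u(x)-u(x'))\in\mathbb Z$. That event is null because the law of $u$ is nonatomic. By bounded convergence, the left side tends to $0$.

Consequently, for each $j$ there is $k_j$ such that $|c_{k_j}(l,i,q)|\le1/j$ for all $l$, all $i$, and all $0<|q|\le j$. By Weyl's criterion, the image of $\nu|_{B_l}$ under $x\mapsto(k_j+\frac{i+1}n)u(x)\bmod1$ converges weakly to $\nu(B_l)$ times the uniform measure on the circle. The mass it gives to $[0,\xi/n)$ therefore tends to $2p\,\nu(B_l)$. Taking $k=k_j$ for large $j$ proves (1). ∎

*Proof (of Theorem 3.1).*

**Proof of 1.** An example $(x,y)$ with $x>0$ restricts $w$ to $[y/x,(y+1)/x)$. On a realizable sample these intervals intersect, and the largest left endpoint belongs to all of them. Keep an example that attains it and reconstruct $h_{y/x}$. If every instance is $0$, keep any example and reconstruct $h_0$.

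For the graph dimension, the slopes consistent with one example form an interval. Three intervals produce at most $7$ membership patterns, so three examples cannot be shattered.

**Proof of 2.** Apply Lemmas 3.3 and 3.4 with $u(x)=x$ and with $\nu$ equal to $\mu$ conditioned on $[\xi,1]$. For any learner, $\mu^T$-almost every sequence in $[\xi,1]^T$ has a realizable labeling that forces $T/2$ expected mistakes. Let $\xi\to0$ and use $\mu(\{0\})=0$.

**Proof of 3.** If the nonatomic part of $\mu$ has mass $\alpha>0$, its normalization is $\alpha$-smooth. Part 2 then gives $\mathrm R^{\mu,\alpha}(T,\mathcal H_\infty)\ge T/2$.

Suppose instead that $\mu$ is purely atomic. Given $\varepsilon>0$, choose a finite set $S$ with $\mu(S)\ge1-\varepsilon$. At each point of $S$, run a separate copy of the learner in Lemma A.2 for the class of constant functions. The expected regret, even against all functions from $\mathcal X$ to $\mathcal Y$, is at most
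$$|S|\big(1+2\sqrt{T\ln T}\big)+\varepsilon T/\sigma.$$
Since $\varepsilon$ is arbitrary, the minimax regret is $o(T)$. ∎

*Proof (of Corollary 3.2).* The condition $y\le\langle w,\phi(x)\rangle<y+1$ places $(\phi(x),y)$ in an intersection of two halfspaces of $\mathbb R^{d+1}$. Hence the graph dimension is finite. If the law of $\phi$ is purely atomic, apply the preceding argument to the values of $\phi$.

Otherwise, condition $\mu$ on the event that $\phi(x)$ is not an atom. Two independent draws then have different features almost surely. By Fubini's theorem, there is a direction $v$ in which they also have different projections almost surely. Thus $u=\langle v,\phi\rangle$ has a nonatomic law. After multiplying $v$ by a nonzero scalar, the event $u\in[1/2,1]$ has positive probability. Conditioning on it gives a distribution that is $\sigma$-smooth for some $\sigma>0$, and Lemmas 3.3 and 3.4 apply. ∎

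## 4 Minimax Rates with Finitely Many Labels

For an integer $K\ge2$, let $\mathcal H_K=\{h_w:0\le w<K\}$, with label space $\{0,\dots,K-1\}$. We write $\kappa=\log K$.

**Theorem 4.1.** *For all $T\ge1$, $K\ge2$, and $\sigma\in(0,1]$,*
$$\mathrm M^{\lambda,\sigma}(T,\mathcal H_K)\asymp\min\Big\{T,\ \log\frac{2T}\sigma+\sqrt\kappa\Big\},$$
$$\mathrm R^{\lambda,\sigma}(T,\mathcal H_K)\asymp\min\Big\{T,\ \sqrt{T\log\frac2\sigma}+\sqrt{\kappa\log\Big(2+\frac{T^2}\kappa\Big)}\Big\}.$$

To see where the dependence on $K$ comes from, note that step $i$ of a binary search needs a coincidence of probability $2^{-\Theta(i)}$. A search of depth $b$ succeeds with probability $2^{-\Theta(b^2)}$, and the adversary has roughly $K$ attempts. This suggests $b\asymp\sqrt\kappa$. With arbitrary labels, repeating step $i$ for $n_i$ rounds yields regret of order $\sum_i\sqrt{n_i}$, subject to $\sum_iin_i\lesssim\kappa$. The choice $n_i\propto i^{-2}$ produces the extra logarithm.

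The next proposition makes the lower bound precise. It combines the block-majority construction of Ben-David et al. (2009) with the second moment method. The remaining steps of the lower bounds are in Appendix B, and the matching upper bounds are in Appendix C.

**Proposition 4.2.** *Let $J\ge6$ and $1\le r\le J/2$ be integers with $T\ge2^{J+r}$ and $\kappa\ge7r4^J$. Then $\mathrm R^{\lambda,1}(T,\mathcal H_K)\ge r2^J/6$. If $r=1$, the same bound holds for $\mathrm M^{\lambda,1}(T,\mathcal H_K)$.*

*Proof.* Fix a learner, and let the instances be iid uniform.

**Parameters.** Put $b_0=2^{J-r+1}$ and $b=2^{J+1}$. Divide the first $m$ rounds into consecutive blocks indexed by $i=b_0+1,\dots,b$. Block $i$ has $n_i=4^{J-j}$ rounds when $2^j<i\le2^{j+1}$. Summing over the $r$ values of $j$ gives
$$m=\sum_in_i<2^{J+r},\qquad\sum_i\sqrt{n_i}=r2^J,\qquad\sum_iin_i\le2r4^J.$$
Set
$$\varepsilon_i=8^{-i},\qquad p=\prod_i(2\varepsilon_i)^{n_i},\qquad N=10/p,\qquad D=31m,\qquad W=5mND\,8^b.$$
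Then $N$ is an integer and $\log(1/p)\le6r4^J$. Moreover $2W\le K$, because
$$\log(2W)\le12+3J+6\cdot2^J+6r4^J\le7r4^J.$$

**Candidate labelings.** For each $k\in\{1,\dots,N\}$, we simulate the learner on the same instances with a separate label sequence, which we call run $k$. The run uses a pivot $a_i$ in block $i$, starting from $a_{b_0+1}=W+kD$.

In round $t$ of block $i$, let $\ell_t$ be a positive integer nearest to $a_ix_t$. The run selects a sign $s_t$. It presents $y_t=\ell_t$ if $s_t=1$, and $y_t=\ell_t-1$ if $s_t=-1$. At the end of the block it sets $a_{i+1}=a_i+\theta_i4^{-i}$, where $\theta_i$ is the majority sign of the block, with ties resolved as $1$. The final slope is $w=a_{b+1}$. The pivots and $w$ lie within $1/3$ of $W+kD$, and hence in $[W,2W-1]$. So all labels are admissible and $h_w\in\mathcal H_K$.

To specify the signs, let $\Phi(s_{1:t})$ be the expected number of rounds whose sign differs from their block's majority sign, when $s_{t+1},\dots,s_m$ are independent and uniform. Choose $s_t$ to maximize the learner's mistake probability in round $t$ minus $\Phi(s_{1:t})$. The average of this quantity over the two signs is at least $\frac12-\Phi(s_{1:t-1})$. A sum of $n$ uniform signs has expected absolute value at least $\sqrt{n/2}$, by Khintchine's inequality. Summing over $t$, the learner's loss $L$ in the first $m$ rounds therefore satisfies
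$$L-\Phi(s_{1:m})\ge\frac m2-\Phi(\emptyset)\ge\sum_i\sqrt{n_i/8}=\frac{r2^J}{\sqrt8}.\tag{2}$$

**A successful run has large regret.** Let $E_k$ be the event that, in run $k$, we have $\|a_ix_t\|\le\varepsilon_i$ for every block $i$ and every round $t$ in it. Let $F$ be the event that $x_t\ge2^{-b_0}$ for all $t\le m$. Then
$$\mathbb P(F^c)\le2^{3J/2-2^{J/2+1}}\le1/8.$$

By construction, $\frac23\,4^{-i}\le\theta_i(w-a_i)\le\frac43\,4^{-i}$. On $E_k\cap F$, each round $t$ of block $i$ has $x_t\ge2^{1-i}$ and $a_ix_t\ge1$, so $|a_ix_t-\ell_t|\le8^{-i}$. It follows that
$$0<\tfrac43\,8^{-i}-8^{-i}\le\theta_i(wx_t-\ell_t)<1.$$
Thus $h_w(x_t)=y_t$ exactly when $s_t=\theta_i$, and the loss of $h_w$ is $\Phi(s_{1:m})$. Label the remaining $T-m$ rounds by $h_w$. By (2), the regret is at least $r2^J/\sqrt8$. If $r=1$, every block has one round and the stream is realizable.

**Some run succeeds.** In any round, the pivots are determined by earlier instances and are at least $W$. The pivots of two different runs differ by some $\Delta\in[30m,ND]$. Applying Lemma A.3 conditionally in each round gives, for $k\ne k'$,
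$$\mathbb P(E_k)\ge p(1-1/W)^m\ge0.99p,\qquad\mathbb P(E_k\cap E_{k'})\le p^2\Big(1+\frac1{10m}\Big)^{2m}\le1.23p^2.$$
Let $S=\sum_k\mathbb 1_{E_k}$. Then $\mathbb ES\ge9.9$ and $\mathbb ES^2\le\mathbb ES+123$. By the Cauchy–Schwarz inequality,
$$\mathbb P(S>0)\ge\frac{(\mathbb ES)^2}{\mathbb ES+123}>0.73.$$
Hence some $E_k\cap F$ occurs with probability at least $1/2$. On the complement, any realizable labeling has nonnegative regret. The expected regret is at least $r2^J/(2\sqrt8)\ge r2^J/6$. ∎

As in Raman et al. (2024), these lower bounds choose the labels after seeing all instances. For rounded linear functions this is necessary, as we prove in Appendix D. The class therefore also separates this label model from the one in which labels depend only on past and present instances.

**Proposition 4.3.** *Let $\mu=\lambda$, and require each $y_t$ to be a measurable function of $x_{1:t}$. Then some learner has expected regret $O(\sqrt{T\log(2T/\sigma)})$ against $\mathcal H_\infty$.*

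## 5 A Necessary and Sufficient Condition for Other Quantizers

Let $0=q_0<q_1<\cdots$ be breakpoints whose gaps $q_{m+1}-q_m$ are nondecreasing, and let $Q(z)=m$ for $z\in[q_m,q_{m+1})$. Define the class $\mathcal H_Q=\{x\mapsto Q(wx):w\ge0\}$ on $[0,1]$, and put
$$\gamma(Q)=\inf_{m\ge0}\frac{q_{m+1}-q_m}{q_{m+1}}.$$
The proof of Theorem 3.1, part 1, applies with the intervals $[q_y/x,q_{y+1}/x)$. So $\mathcal H_Q$ is always PAC learnable.

**Theorem 5.1.** *Let $\gamma=\gamma(Q)$.*

1. *If $\gamma=0$, then $\mathrm M^{\lambda,1}(T,\mathcal H_Q)\ge T/2$ for every $T$.*
2. *If $\gamma>0$, then $\mathrm R^{\lambda,\sigma}(T,\mathcal H_Q)\lesssim\sqrt{T\log\frac{2T}{\sigma\gamma}}+\frac1\gamma\log\frac{2T}\sigma$.*

Every power-law quantizer $q_m=m^\alpha$ with $\alpha\ge1$ falls in the first case. Rounding down to the floating-point numbers $\{a2^k:a,k\in\mathbb Z_{\ge0},\ a<2^b\}$ has $\gamma=2^{-b}$ and falls in the second, although it also has infinitely many labels.

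*Proof.* **Proof of 1.** Let $g(z)$ be the width of the cell containing $z$. Then $g$ is nondecreasing, $g\ge q_1$, and $\inf_{z>0}g(z)/z=\gamma=0$. For each positive integer $j$, choose $z_j\in(0,j]$ with
$$\varphi_j:=\frac{g(z_j)}{z_j}\le2\inf_{0<z\le j}\frac{g(z)}z.$$
Then $\varphi_j\to0$. Fix $\xi\in(0,1)$. For $z\in[\xi z_j/2,z_j]$, we have $g(z)\ge z\varphi_j/2\ge\xi g(z_j)/4$.

Put $n=2^T$ and $\ell=\xi g(z_j)/8$. For $1\le i\le n$, let $w_i=z_j-(n-i)\ell/n$ and $f_i(x)=Q(w_ix)$. Take $j$ large enough that $w_1\ge z_j/2$. For $x\in[\xi,1]$, the interval $[w_1x,w_nx]$ lies in $[\xi z_j/2,z_j]$ and has length less than $\ell$. It therefore contains at most one breakpoint. Consequently, for fixed $i<n$, the intervals
$$I_m=[q_m/w_{i+1},\ q_m/w_i),\qquad m\ge1,$$
are disjoint within $[\xi,1]$, and their points in $[\xi,1]$ belong to $G_i(f)$.

If the left endpoint of $I_m$ is at least $\xi$, its length is at least $\xi\ell/(nz_j)=\xi^2\varphi_j/(8n)$. If $q_m/w_{i+1}\le1$, the next left endpoint is at most $g(z_j)/w_{i+1}\le2\varphi_j$ farther on. So any interval $B\subseteq[\xi,1]$ contains at least $\lambda(B)/(2\varphi_j)-2$ of the $I_m$. This gives
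$$\liminf_{j\to\infty}\lambda(G_i(f)\cap B)\ge\frac{\xi^2}{16n}\lambda(B).$$
Apply Lemma 3.3 to the uniform distribution on $[\xi,1]$, the semi-algebra of intervals, and the countably many hypotheses just constructed, with $p=\xi^2/(32n)$. Then let $\xi\to0$.

**Proof of 2.** Divide $[0,1]$ into bins of length $\delta=1/\lceil T^2/\sigma\rceil$, and let $\bar x$ be the right endpoint of the bin containing $x$. Since $q_{m+1}\ge e^\gamma q_m$, an interval $[\delta w,w]$ contains at most $r=1+\gamma^{-1}\ln(1/\delta)$ breakpoints. Each hypothesis thus increases by at most $r$ on $[\delta,1]$.

Consider the countable class $\mathcal F=\{x\mapsto Q(w\bar x):w\ge0\}$. Its members consistent with a given example $(x,y)$ take integer values in $[y-r,y+r]$ on each of the $1/\delta$ bins. They also form a chain in the pointwise order, so there are at most $1+2r/\delta$ of them. Lemma A.2 gives regret $O\big(\sqrt{T\log(2T/(\sigma\gamma))}\big)$ against $\mathcal F$ on every stream.

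For each $w$, the functions $Q(wx)$ and $Q(w\bar x)$ differ on at most $r+1$ bins. These bins contain at most $r+1+C$ instances, where $C$ counts all pairs of instances that share a bin. The variable $C$ does not depend on $w$ or on the labels, and $\mathbb EC\le T^2\delta/\sigma\le1$. Passing from $\mathcal F$ to $\mathcal H_Q$ therefore costs at most $r+2$. ∎

## 6 Discussion

The separation of Raman et al. (2024) does not require labels designed to encode the sample. It appears as soon as a linear function of unbounded slope is rounded to an integer. Any sufficient condition for smoothed online learnability in their model must exclude this class under every base measure that is not purely atomic. Monotonicity, uniform convergence, and a single real parameter are not enough, even together.

Corollary 3.2 settles learnability in every dimension, but our sharp rates are one-dimensional. In higher dimensions the adversary can still control the offset of each cut through the parameter space, while its direction is random. This leads to the following question.

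> What is the minimax regret of $x\mapsto\lfloor\langle w,x\rangle\rfloor$ with $w\in[0,K)^d$, when the base measure is uniform on $[0,1]^d$?

## Appendix A: Helper Lemmas

**Lemma A.1 (Prediction with expert advice).** *Consider $n$ experts with losses in $[0,1]$. Each of the following guarantees is achieved by some randomized algorithm, in expectation and on every loss sequence.*

- *(a) Regret at most $2\sqrt{m\ln n}$ after $m$ rounds, simultaneously for all $m$.*
- *(b) Loss at most $2(L^*+\ln n)$, where $L^*$ is the loss of the best expert.*
- *(c) For given $q\ge2$ and $\eta>0$, regret at most $1/\eta+\eta q\sum_t\|g_t\|_q^2$, where $g_t$ is the vector of gains, that is, one minus the losses.*

Parts (a) and (b) follow from Theorems 2.3 and 2.4 of Cesa-Bianchi and Lugosi (2006). Part (c) is the standard bound for mirror descent on the simplex with the squared $\ell_{q/(q-1)}$ norm (Shalev-Shwartz, 2012). Its use for sparse gains is due to Kwon and Perchet (2016).

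The next lemma indexes experts by rounds, an idea taken from Hanneke et al. (2023).

**Lemma A.2.** *Suppose that each example is consistent with at most $n$ members of a countable class $\mathcal F$. Then some learner has regret at most $1+2\sqrt{T\ln(nT)}$ against $\mathcal F$ on every stream of length at most $T$.*

*Proof.* For $s\le T$ and $i\le n$, expert $(s,i)$ predicts a default label through round $s$. It then follows the $i$th member of $\mathcal F$ consistent with $(x_s,y_s)$, if there is one. If $f\in\mathcal F$ is first correct in round $s$, some expert $(s,i)$ has loss at most $L_f+1$. If $f$ is never correct, the regret against it is nonpositive. Apply Lemma A.1(a). ∎

**Lemma A.3.** *For $0<\varepsilon<1/2$, $a\ge1$, and $0<\Delta\le a$,*
$$\lambda\{x:\|ax\|\le\varepsilon\}\ge2\varepsilon(1-1/a),$$
$$\lambda\{x:\|ax\|\le\varepsilon,\ \|(a+\Delta)x\|\le\varepsilon\}\le4\varepsilon^2\Big(1+\frac3\Delta\Big)\Big(1+\frac\Delta{2\varepsilon a}\Big).$$

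*Proof.* The interval $[0,1]$ contains $\lfloor a\rfloor$ full periods of $\|ax\|$, which gives the first bound.

For the second, put $\rho=\Delta/a\le1$. Every point in the set has the form $x=(k+u)/a$, with $k$ an integer in $[0,a+1]$ and $|u|\le\varepsilon$. It also satisfies $\|\rho k+(1+\rho)u\|\le\varepsilon$. For fixed $u$, the numbers $\rho k+(1+\rho)u$ are spaced $\rho$ apart in an interval of length at most $\Delta+1$. This interval meets at most $\Delta+3$ of the sets $[j-\varepsilon,j+\varepsilon]$ with $j\in\mathbb Z$. Each such set contains at most $1+2\varepsilon/\rho$ of the numbers. Integrating over $u$ bounds the measure by $\frac{2\varepsilon}a(\Delta+3)(1+2\varepsilon/\rho)$, which is the stated expression. ∎

## Appendix B: Proof of the Lower Bounds in Theorem 4.1

We abbreviate the two minimax quantities as $\mathrm M$ and $\mathrm R$.

**The terms not involving $K$.** For $\tau\in(1/2,1)$, we have $h_{1/\tau}(x)=\mathbb 1\{x\ge\tau\}$. So $\mathcal H_K$ contains these thresholds. We include the three standard arguments that we need.

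First, let $\tau$ be uniform on $(1/2,1)$ and the instances iid uniform. With probability at least $\frac38\cdot\frac78$, the instance $x_t$ lies in $(9/16,15/16)$ and has no earlier instance within distance $1/(16t)$. Given this, $\tau$ lies within that distance on either specified side of $x_t$ with probability $1/(8t)$. The two sides give the same past labels and different values of $y_t$. The mistake probability in round $t$ is thus $\gtrsim1/t$, so $\mathrm M\gtrsim\log(2T)$.

Second, take iid uniform instances and independent uniform labels in $\{0,1\}$. The hypotheses $h_0$ and $h_{3/2}$ differ in $V\sim\mathrm{Binomial}(T,1/3)$ rounds. Khintchine's inequality gives $\mathrm R\ge\mathbb E\sqrt{V/8}\ge\mathbb EV/\sqrt{8T}\gtrsim\sqrt T$.

Third, suppose that $\sigma\le1/16$, and let $b=\min\{T,\lfloor\log_4(1/\sigma)\rfloor-1\}$. Take $b$ blocks of $n\le T/b$ rounds with independent uniform binary labels. Put $\tau_1=3/4$. Set $\tau_{i+1}=\tau_i-4^{-i-1}$ if at least half of the labels in block $i$ equal $1$, and $\tau_{i+1}=\tau_i+4^{-i-1}$ otherwise. In block $i$, draw the instances uniformly from the interval of length $4^{-i-1}$ centered at $\tau_i$. Conditionally on the labels, these instances are independent and $\sigma$-smooth.

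The threshold $\tau_{b+1}$ lies at distance at least $\frac23\,4^{-i-1}$ from $\tau_i$ on the chosen side, so it predicts the majority label throughout block $i$. Meanwhile, each $y_t$ is independent of $(x_{1:t},y_{1:t-1})$. Draw any remaining instances uniformly and label them by this threshold. The expected regret is at least $b\sqrt{n/8}$, and some fixed choice of the random labels attains this value. Taking $n=1$ gives $\mathrm M\gtrsim b$, and taking $n=\lfloor T/b\rfloor$ gives $\mathrm R\gtrsim\sqrt{bT}$.

Together, the three arguments show that for every $\sigma$,
$$\mathrm M\gtrsim\min\{T,\log(2T/\sigma)\},\qquad\mathrm R\gtrsim\min\{T,\sqrt{T\log(2/\sigma)}\}.\tag{3}$$

**The terms involving $K$.** Let $v=\min\{T,\sqrt\kappa\}$. If $v\ge2^8$, Proposition 4.2 with $r=1$ and $J=\lfloor\log v\rfloor-2$ gives $\mathrm M\gtrsim v$. For smaller $v$, the same bound follows from (3). This proves the lower bound on $\mathrm M$.

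For the regret, put $z=\min\{T,\kappa\}/\sqrt\kappa$. We claim that
$$\mathrm R\gtrsim\min\big\{T,\sqrt{\kappa\log(2+z^2)}\big\}.\tag{4}$$
If $z<2^{20}$, this follows from $\mathrm R\ge\mathrm M\gtrsim v$. Otherwise, let $r=\lfloor\frac14\log z\rfloor$, and let $J$ be the largest integer with $7r4^J\le\kappa$. Since $\kappa\ge z^2$, we have $4^J>\kappa/(28r)\ge z$. Hence $J\ge2r\ge10$. Also $2^{J+r}\le z\sqrt\kappa\le T$. Proposition 4.2 gives $\mathrm R\ge r2^J/6\gtrsim\sqrt{r\kappa}$, which proves (4).

If $T\le\kappa$, then $z^2=T^2/\kappa$. If $T>\kappa$, then $z^2=\kappa$ and
$$\kappa\log(2+T^2/\kappa)\le\kappa\log(2+z^2)+2\kappa\log(T/\kappa)\le\kappa\log(2+z^2)+2T.$$
In both cases, (3) and (4) imply the stated bound. ∎

## Appendix C: Proof of the Upper Bounds in Theorem 4.1

Say that $x$ *splits* an interval $I$ of slopes if $h_w(x)$ is not constant over $w\in I$.

**Lemma C.1.** *For $a\ge0$ and $0<\delta\le1/2$, the set of points that split $[a,a+\delta)$ has $\lambda$-measure at most $2\delta$.*

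*Proof.* A splitting point satisfies $ax<k<(a+\delta)x$ for some integer $k\ge1$. This requires $a+\delta>1$, and hence $a\ge\delta$. There are at most $a+\delta$ possible values of $k$. Each confines $x$ to an interval of length $k\delta/(a(a+\delta))\le\delta/a$. ∎

Let $J$ be the least integer with $2^J\ge\sqrt\kappa+2\log(4T/\sigma)$. For $0\le j\le J$, partition $[0,K)$ into *level-$j$ intervals* of length $2^{-2^j}$, closed on the left. The unit intervals form level $-1$. Let $N_j(w)$ count the rounds whose instance splits the level-$j$ interval containing $w$. Define
$$\kappa'=\kappa+2^J,\qquad\beta_j=\frac4\sigma\,2^{-2^{j-1}}.$$
There are $2^{\kappa'}$ intervals at level $J$, and $T\beta_J\le1$. The following lemma bounds the splits at all fine levels together, uniformly over slopes.

**Lemma C.2.** *For $1\le i\le J$,*
$$\mathbb E\sup_{0\le w<K}\sum_{j=i}^J2^jN_j(w)\le4\kappa'+6T\beta_i.$$

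*Proof.* Fix $w$, and let $Z_t$ be the contribution of round $t$ to the sum. If $j$ is the largest contributing level, then $Z_t<2^{j+1}$. By Lemma C.1 and smoothness,
$$\mathbb E\,2^{Z_t/4}\le1+\sum_{j\ge i}2^{2^{j-1}}\cdot\frac2\sigma\,2^{-2^j}\le1+\beta_i.$$
Independence gives $\mathbb E\,2^{\sum_tZ_t/4}\le e^{T\beta_i}$. The sum depends on $w$ only through its level-$J$ interval. By Jensen's inequality, its expected maximum is at most $4\log(2^{\kappa'}e^{T\beta_i})\le4\kappa'+6T\beta_i$. ∎

In particular,
$$\mathbb E\sup_wN_J(w)\le(4\kappa'+6)/2^J\lesssim\sqrt\kappa.\tag{5}$$

**The mistake bound.** Wait for the first round $s$ with $x_s\ge\sigma/T$. The expected number of rounds with $x_t<\sigma/T$ is at most $1$, so waiting costs at most $2$ in expectation. The example $(x_s,y_s)$ confines $w$ to an interval of length at most $T/\sigma$. This interval meets at most $(T/\sigma)2^{2^J}+2$ intervals of level $J$.

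Apply Lemma A.1(b) to the hypotheses given by their left endpoints. One of these makes at most $N_J(w)$ mistakes. By (5),
$$\mathrm M\lesssim\sqrt\kappa+2^J+\log(2T/\sigma)\lesssim\sqrt\kappa+\log(2T/\sigma).$$

**The regret bound.** We may assume that $\kappa\le T^2$, since otherwise the claimed bound is $T$. We use a hierarchy of experts, as in the chaining method of Cesa-Bianchi and Lugosi (1999).

*Step 1: a learner for each interval.* For an interval $I$ at level $J$, the learner $\mathcal A_I$ predicts with the hypothesis at its left endpoint. At a level $j<J$, if $x_t$ does not split $I$, then $\mathcal A_I$ predicts the common label. On the rounds that split $I$, it runs Lemma A.1(a), using as experts the learners of the level-$(j+1)$ intervals inside $I$. All learners are simulated on the entire stream.

Each $\mathcal A_I$ predicts only labels in $\{h_w(x_t):w\in I\}$. It therefore agrees with all its experts on rounds that do not split $I$. A unit interval has two children, and an interval at level $j\ge0$ has $2^{2^j}$ children. If $U$ is the unit interval containing $w$, then on every stream,
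$$L_{\mathcal A_U}-L_{h_w}\le2\sqrt T+2\sum_{j=0}^{J-1}\sqrt{2^jN_j(w)}+N_J(w).\tag{6}$$

*Step 2: combining the unit intervals.* Run Lemma A.1(c) on the $K$ learners $\mathcal A_U$, with $q=4\log(2/\sigma)$ and $\eta=(qT)^{-1/2}$. The gain of $\mathcal A_U$ is the probability that it predicts $y_t$. This is nonzero only if $U$ meets $[y_t/x_t,(y_t+1)/x_t)$, which holds for at most $3/x_t$ unit intervals. Whatever the labels, $\|g_t\|_q^2\le(3/x_t)^{2/q}$.

Smoothness gives $\mathbb E\,x_t^{-1/2}\le2/\sigma$. Since $q\ge4$, Jensen's inequality yields
$$\mathbb E(3/x_t)^{2/q}\le\sqrt3\,(2/\sigma)^{4/q}=2\sqrt3.$$
The expected worst-case regret against the best $\mathcal A_U$ is thus $O(\sqrt{T\log(2/\sigma)})$.

*Step 3: summing over levels.* Let $j_0$ be the least integer with $2^{j_0}\ge\kappa/T+2\log(4/\sigma)$. Then $2\le j_0\le J$, and $\beta_j\le4^{-(j-j_0)}$ for $j\ge j_0$. Let $j_1$ be the least $j\ge j_0$ with $T\beta_j\le\kappa'$, so that $j_1\le J$. We bound the expected supremum of the sum in (6) over three ranges.

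- For $j<j_0$, use $N_j\le T$. These levels contribute $O(\sqrt{T2^{j_0}})=O\big(\sqrt\kappa+\sqrt{T\log(2/\sigma)}\big)$.
- For $j_0\le j<j_1$, Lemma C.2 gives $\mathbb E\sup_w2^jN_j(w)\le10T\beta_j$. These levels contribute $O(\sqrt T)$.
- For $j\ge j_1$, use the Cauchy–Schwarz inequality and Lemma C.2 with $i=j_1$. These levels contribute at most $\sqrt{10\kappa'(J-j_0+1)}$.

It remains to count the levels. The denominator below is at least $\kappa/T+4\ge4\sqrt{\kappa/T}$, and $\log T\le2\sqrt T$. Hence
$$2^{J-j_0}\le\frac{2\sqrt\kappa+4\log(4/\sigma)+4\log T}{\kappa/T+2\log(4/\sigma)}\le2+\frac{4T}{\sqrt\kappa}.$$
Thus $J-j_0+1\lesssim\Lambda:=\log(2+T^2/\kappa)$. Since $\kappa'\lesssim\kappa+\log(4T/\sigma)$ and $\Lambda\lesssim\log(2T)$,
$$\kappa'\Lambda\lesssim\kappa\Lambda+\log^2(2T)\log(2/\sigma)\lesssim\kappa\Lambda+T\log(2/\sigma).$$
Combining these estimates with (5), (6), and Step 2 gives $\mathrm R\lesssim\sqrt{T\log(2/\sigma)}+\sqrt{\kappa\Lambda}$. ∎

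## Appendix D: Proof of Proposition 4.3

Let $\delta=\sigma/(2T)$. For $s\le T$ and each integer $0\le i\le T/(\sigma\delta)$, expert $(s,i)$ predicts $0$ through round $s$. It then follows $h_a$, where $a=y_s/x_s+i\delta$. There are $n\le3T^3/\sigma^2$ experts.

Let $N_{s,i}$ count the rounds after $s$ that split $[a,a+\delta)$. By assumption, $a$ depends only on $x_{1:s}$. Given these instances, Lemma C.1 shows that each later round splits the interval independently with probability at most $1/T$. Hence $\mathbb E\,2^{N_{s,i}}\le e$, and $\mathbb E\max_{s,i}N_{s,i}\le\log(en)$.

Let $V$ count the rounds with $x_t<\sigma/T$, so that $\mathbb EV\le1$. Given $w$, let $s$ be the first round with $x_s\ge\sigma/T$ and $h_w(x_s)=y_s$. If there is no such round, the regret against $h_w$ is at most $V$. Otherwise, $w$ lies in the interval $[a,a+\delta)$ of some expert $(s,i)$. That expert has loss at most $L_{h_w}+V+1+N_{s,i}$.

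Lemma A.1(a) now gives expected regret at most $2\sqrt{T\ln n}+2+\log(en)$. Since the regret is also at most $T$, it is $O(\sqrt{T\log(2T/\sigma)})$. ∎
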